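# How Well Must the Budget Be Known in Risk-Seeking Bayesian Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-seeking Bayesian optimization aims at the largest single reward among $T$ experiments, and its guarantees assume that $T$ is known. We ask how accurately it must be known. Suppose that rewards are heteroscedastic Gaussian and the learner is told only that $N\le T\le RN$. We prove that the minimax extreme regret has a sharp transition at a universal constant $R_*$, with $2<R_*<3$. For $R<R_*$, an algorithm that tracks the running record attains $\tilde O(\sqrt{\gamma(N)/N})$, where $\gamma$ is the maximum information gain. This is optimal up to logarithms for Matérn kernels, and improves the published rate even for a known budget. For $R>R_*$, the minimax regret is $\Theta(1/\ln N)$, even if the reward distributions are known. We also show that, on each fixed nondegenerate instance, the best rate of an anytime algorithm is $(\ln T)^{-5/2}$.

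## 1 INTRODUCTION

In materials discovery and hyperparameter tuning, often only the best outcome of a campaign is kept. Iwazaki et al. (2024) formalized this as risk-seeking Bayesian optimization (BO). Their *extreme regret* compares the learner's expected best reward with that of the best fixed input. Their kernel explore-then-commit (ETC) algorithm takes the budget $T$ as an input.

In practice, campaigns are extended or cut short. For cumulative regret, the doubling trick usually handles this at the cost of a constant factor. Here, however, the best input itself depends on the budget, because longer campaigns favor larger variances. A learner who does not know $T$ competes with several fixed inputs at once.

The learner also has an advantage over any fixed input: it can take more risk when its record is high. We determine when this advantage pays for the uncertainty in $T$.

**Our Contributions** We study the heteroscedastic model with $T\in[N,RN]$.

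- We define a constant $R_*$, independent of the kernels and dimension, and prove $2<R_*<3$ (Theorem 2.1).
- For $R<R_*$, we obtain regret $\tilde O(N^{-1/2})$ for squared exponential (SE) kernels and $\tilde O(N^{-\nu/(2\nu+d)})$ for Matérn-$\nu$ kernels (Theorem 3.1). The known-budget bounds of Iwazaki et al., optimally tuned, have exponents $1/3$ and $\nu/(3\nu+d)$.
- For $R>R_*$, the minimax regret is $\Theta(1/\ln N)$ (Theorem 4.1). A logarithmic barrier persists for anytime algorithms on fixed instances (Theorem 4.2).

Thus, knowing the budget within a factor of two suffices for polynomial rates, whereas a factor of three does not.

**Related Works** The finite-armed problem is the extreme bandit (Carpentier and Valko, 2014). Baudry et al. (2022) give an anytime algorithm with vanishing regret when one arm has a dominating tail. The closest conceptual predecessor is Nishihara et al. (2016). They observe that the best arm depends on the horizon and that other policies can beat it, and they prove an impossibility result for arbitrary *unknown* distributions. Kikkawa and Ohno (2022) study greedy record-dependent oracles, including for Gaussian arms. Our lower bounds concern *known* Gaussian distributions. To our knowledge, a threshold in the accuracy of the budget has not been identified before.

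For unknown horizons under cumulative regret, see Besson and Kaufmann (2018) and Luo and Schapire (2014). The latter also use priors on the horizon. Our exploration borrows maximum variance reduction (Vakili et al., 2021a), phased elimination (Li and Scarlett, 2022), and replicated queries (Makarova et al., 2021; Iwazaki et al., 2024). The Gumbel scaling is classical (Resnick, 1987).

## 2 UNCERTAIN BUDGET SETTING

**Problem Setup** Let $\mathcal X\subset\mathbb R^d$ be compact. At step $t$, a possibly randomized learner selects $x_t$ and observes $y_t=f(x_t)+\rho(x_t)Z_t$, where the $Z_t$ are independent standard normals. Write
$$L_x(z)=f(x)+\rho(x)z,\qquad h=\max_xL_x,\qquad M_t=\max_{j\le t}Z_j,\qquad \theta_T=\mathbb E M_T,$$
with $M_0=-\infty$. Let $\tau$ be the index of the largest of $Z_1,\dots,Z_T$.

**Regularity Assumptions** The kernels $k_f,k_\rho$ are Hölder continuous and bounded by one. The class $\mathcal C$ consists of the pairs $(f,\rho)$ satisfying
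$$\|f\|_{\mathcal H(k_f)}\le B_f,\qquad \|\rho\|_{\mathcal H(k_\rho)}\le B_\rho,\qquad 0<\underline\rho\le\rho\le\overline\rho.$$
Let $\gamma(n)$ be the maximum of $1$ and the two information gains $\max_{x_1,\dots,x_n}\frac12\ln\det(\boldsymbol I+\boldsymbol K_n)$. Section 4 also uses the following conditions.

- **(A1)** $\gamma(n)=O(n^{1-\epsilon})$ for some $\epsilon>0$.
- **(A2)** There are $\rho_0$ and $g$ such that $\|\rho_0\|_{\mathcal H(k_\rho)}<B_\rho$, $\underline\rho<\rho_0<\overline\rho$, and $g\in\mathcal H(k_f)\cap\mathcal H(k_\rho)$ is nonconstant on $\operatorname{argmax}\rho_0$.

Both hold for SE and Matérn kernels on $[0,1]^d$ when $\underline\rho<\overline\rho$ and $B_\rho$ is large enough. For (A2), uniformly approximate a centrally symmetric function that is not maximized at the center, and symmetrize the approximation. Both also hold for two arms with identity kernels and such bounds.

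**Learner's Goal and Regret** The extreme regret and its minimax value are
$$\Delta(T)=h(\theta_T)-\mathbb E\max_{t\le T}y_t,\qquad \mathcal M(N,R)=\inf_{\text{learner}}\ \sup_{(f,\rho)\in\mathcal C}\ \sup_{N\le T\le RN}\Delta(T).$$
The learner knows $N$ and $R$, but not $T$. Constants $C$ may depend on $\mathcal C$ and on the fixed ratios.

**The Critical Ratio** Put $a_0=e^{-\gamma_{\rm E}}$, where $\gamma_{\rm E}$ is Euler's constant, and $\ell(a)=\ln(a/a_0)$. Let $Q_t$ be exponential with rate $t$. A *prior* is a compactly supported probability measure $\mu$ on $(0,\infty)$. Its *width* is $\max\operatorname{supp}\mu/\min\operatorname{supp}\mu$. Define
$$K_\mu(t,a)=\int_{S>t}e^{-(S-t)a}\,d\mu(S),$$
$$\Psi(\mu)=\int_0^\infty\mathbb E\Big[\Big(\int_0^{Q_t}\ell(a)K_\mu(t,a)\,da\Big)^+\Big]dt-\int\ln^+(1/S)\,d\mu(S),$$
$$R_*=\inf\{\operatorname{width}(\mu):\Psi(\mu)\le0\}.$$

To interpret $\Psi$, consider a safer and a riskier input that tie at a large budget $c$, and let $T\approx cS$ with $S\sim\mu$. Both terms are rescaled gains over always using the riskier input. The first is the best gain available from watching the time and the record. The second is the gain of the best fixed input for the realized budget.

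**Theorem 2.1.** *We have $2<R_*<3$. For each $R>R_*$, some prior of width at most $R$ satisfies $\Psi(\mu)<0$.*

The second assertion makes the transition sharp. The proof is in Appendix A.

## 3 BELOW THE THRESHOLD

**Estimation of $f$ and $\rho$** By Hölder continuity, there is a net $\mathcal X_N$ of size at most $N^C$ on which every pair in $\mathcal C$ is approximated within $1/N$.

**Lemma 3.1.** *For $\mathcal A\subset\mathcal X_N$ and $n\le N$, there is a procedure $\mathrm{Est}(\mathcal A,n)$ that makes $3n$ queries in $\mathcal A$ and returns $\hat f$ and $\hat\rho\in[\underline\rho,\overline\rho]$. With probability at least $1-N^{-3}$, both have uniform error at most $C_0\sqrt{\gamma(n)\ln N/n}$ on $\mathcal A$.*

**Tracking the Record** Given finitely many lines $\tilde L_x$, a *record rule* is a map $\pi(t,m)$ such that the slope of $\tilde L_{\pi(t,m)}$ is nondecreasing in $m$. Below the threshold, one randomized rule beats the best fixed line at all budgets simultaneously.

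**Lemma 3.2.** *Fix $R'<R_*$. There is $\kappa>0$ such that the following holds for large $N_1$ and $N_1\le N_2\le R'N_1$. Suppose that each line $\tilde L_x$ touches the upper envelope $\tilde h$ somewhere in $[\theta_{N_1},\theta_{N_2}]$. Let $D>0$ be the difference between the extreme slopes. Then a finite mixture of record rules satisfies*
$$\mathbb E\,\tilde L_{\pi(\tau,M_{\tau-1})}(Z_\tau)\ge\tilde h(\theta_T)+\frac{\kappa D}{\sqrt{\ln N_1}}\qquad\text{for all }N_1\le T\le N_2.$$

**Proposed Algorithm** Fix $R'\in(R,R_*)$ and set
$$N_1=\lceil RN/R'\rceil,\qquad N_2=\lfloor RN\rfloor,\qquad I=[\theta_{N_1},\theta_{N_2}],$$
$$\Lambda=3\sqrt{\ln N},\qquad e_i=2C_0\Lambda\sqrt{2^{-i}\gamma(N)\ln N}.$$
Let $\bar i$ be the largest integer with $6\cdot2^{\bar i}\le N-N_1$.

> **Algorithm 1** Kernel explore-then-track.
>
> 1. Set $\mathcal A_0=\mathcal X_N$.
> 2. For $i=1,\dots,\bar i$:
>    - Run $\mathrm{Est}(\mathcal A_{i-1},2^i)$. Put $\hat L_x(z)=\hat f(x)+\hat\rho(x)z$ and $\hat h=\max_{x\in\mathcal A_{i-1}}\hat L_x$.
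>    - Put $\mathrm{gap}(x)=\min_{z\in I}(\hat h-\hat L_x)(z)$ and $\tilde L_x=\hat L_x+\mathrm{gap}(x)$.
>    - Put $\mathcal A_i=\{x\in\mathcal A_{i-1}:\mathrm{gap}(x)\le2e_i\}$ and $D=\max_{\mathcal A_i}\hat\rho-\min_{\mathcal A_i}\hat\rho$.
>    - If $D>\Lambda^6e_i$, go to Step 4.
> 3. **Commit:** query one point of $\mathcal A_{\bar i}$ until stopped.
> 4. **Track:** let $n$ be the number of steps used. Draw $\pi$ from Lemma 3.2 for $(\tilde L_x)_{x\in\mathcal A_i}$. At step $n+t$, query $\pi(t,\hat M)$, where $\hat M=\max_{n<j<n+t}(y_j-\hat f(x_j))/\hat\rho(x_j)$.

**Theoretical Analysis** Full proofs for this section are in Appendix B.

**Theorem 3.1.** *Let $1\le R<R_*$. For large $N$, Algorithm 1 satisfies*
$$\Delta(T)\le C(\ln N)^{9/2}\sqrt{\gamma(N)/N}$$
*for all $(f,\rho)\in\mathcal C$ and all $T\in[N,RN]$.*

**Proof Sketch** While the surviving slopes are close, every surviving input is nearly optimal throughout the window, so exploration is cheap. Once the slopes separate, the gain in Lemma 3.2 exceeds the remaining estimation error.

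**Discussions** Suppose that both kernels are Matérn-$\nu$ on $[0,1]^d$ and that $\mathcal C$ admits a constant $\rho$. For this $\rho$, let $\hat x$ be the input that produced the largest reward. Then $\max_ty_t\le f(\hat x)+\rho M_T$, so $\Delta(T)\ge\mathbb E[\max f-f(\hat x)]$.

The worst-case simple regret is $\Omega(T^{-\nu/(2\nu+d)})$ (Scarlett et al., 2017), and $\gamma(n)=\tilde O(n^{d/(2\nu+d)})$ (Vakili et al., 2021b). Hence
$$\mathcal M(N,R)=\tilde\Theta(N^{-\nu/(2\nu+d)})\qquad\text{for every }1\le R<R_*.$$

## 4 ABOVE THE THRESHOLD

**Proposed Algorithm** We apply doubling to ETC. In the block of steps $[2^j,2^{j+1})$, $j\ge2$, run $\mathrm{Est}(\mathcal X_{2^j},\lceil2^j/j^4\rceil)$ with $N=2^j$. Then commit to a maximizer of $\hat f+\theta_{2^j}\hat\rho$ for the rest of the block.

**Theoretical Analysis** The following theorems are proved in Appendix C.

**Theorem 4.1.** *Assume (A1) and (A2). For $R_*<R\le\infty$,*
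$$\mathcal M(N,R)=\Theta(1/\ln N).$$
*Doubling ETC attains this rate. The lower bound holds even if the learner is given $f$ and $\rho$.*

The hard instance here depends on $N$. The next result holds for a single instance.

**Theorem 4.2.** *Let $(f,\rho)\in\mathcal C$, and suppose that $\rho$ has a unique maximizer $x_0$, interior to $\mathcal X$. Assume that $f,\rho$ are $C^2$ near $x_0$, with $\nabla^2\rho(x_0)\prec0$ and $\nabla f(x_0)\ne0$. There is a universal $R_0$ such that every learner satisfies*
$$\max_{N\le T\le R_0N}\Delta(T)=\Omega\big((\ln N)^{-5/2}\big).$$
*Under (A1), doubling ETC satisfies $\Delta(T)=O((\ln T)^{-5/2})$. The implied constants depend on the instance.*

## 5 CONCLUSIONS

Reacting to the record compensates for an uncertain budget up to a universal ratio between two and three. Beyond that ratio, the minimax extreme regret becomes logarithmic. We have not found a closed form for $R_*$ or determined the rate at $R=R_*$. The results are asymptotic, and we have not optimized the logarithmic factors or running time of Algorithm 1.

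## A PROOFS OF SECTION 2

### A.1 From Finite Budgets to $\Psi$

Let $\Phi$ be the normal distribution function. For real $c\ge2$, put
$$\theta_c=\int z\,d\Phi(z)^c,\qquad\lambda_c=\sqrt{2\ln c},\qquad\ell_c(a)=\lambda_c\{\theta_c-\Phi^{-1}(e^{-a/c})\}.$$

**Lemma A.1.** *As $c\to\infty$, $\ell_c\to\ell$ locally uniformly and $\theta_c\sim\lambda_c$. Moreover, for $c'\ge c\ge2$,*
$$|\ell_c(a)|\le C(a+|\ln a|),\qquad 0\le\theta_{c'}-\theta_c\le C\{1+\ln(c'/c)\}/\lambda_c.$$

*Proof.* Let $q(v)=\Phi^{-1}(\exp(-e^{-v}))$. Mills' ratio gives $q'(v)\sim(2v)^{-1/2}$ as $v\to\infty$ and $q'(v)=O(e^{-v/2})$ as $v\to-\infty$. Thus $a\ell_c'(a)=\lambda_cq'(\ln(c/a))\to1$. Treating $a\le\sqrt c$, $\sqrt c<a\le c$ and $a>c$ separately gives $0\le a\ell_c'(a)\le C(1+\sqrt a)$.

Integrate from $1$ to $a$, and fix the constant using $\int\ell_ce^{-a}da=\int\ell e^{-a}da=0$. This proves the claims about $\ell_c$. It also gives $\theta_c=q(\ln c)+O(1/\lambda_c)$, which yields the others. ∎

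Now let $T$ be a bounded random budget, independent of the noise and the learner's seed. Let $\mu_c$ be the law of $T/c$. The variables $A_j=-c\ln\Phi(Z_j)$ are independent exponentials of rate $1/c$, and $\ell_c(A_j)=\lambda_c(\theta_c-Z_j)$. We may take $Q_{j/c}=\min_{i\le j}A_i$, with $Q_0=\infty$.

Call $(v_j)$ *predictable* if $v_j$ depends only on the seed and $Z_1,\dots,Z_{j-1}$. The event $\tau=j+1$ means that $T>j$, $A_{j+1}<Q_{j/c}$, and the next $T-j-1$ variables exceed $A_{j+1}$. Hence, for any nonnegative or integrable $\chi$,
$$\mathbb E\chi(v_\tau,A_\tau)=\frac1c\sum_{j\ge0}\mathbb E\int_0^{Q_{j/c}}\chi(v_{j+1},a)K_{\mu_c}(j/c,a)\,da.\tag{1}$$
In particular, $\hat Z=\mathbb E[Z_\tau\mid\tau,M_{\tau-1}]=\hat z(\tau,M_{\tau-1})$ is the mean of a density truncated below at $M_{\tau-1}$. So $\hat z(t,\cdot)$ is nondecreasing, and
$$\mathbb E[v_\tau(Z_\tau-\hat Z)]=0\quad\text{for bounded predictable }(v_j).\tag{2}$$
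Define $\Psi_c=\lambda_c\{\mathbb E(\theta_c-\hat Z)^+-\mathbb E(\theta_c-\theta_T)^+\}$.

**Lemma A.2.** *Consider priors supported in a fixed interval $[S_-,S_+]\subset(0,\infty)$. If $c\to\infty$ and $\mu_c\to\mu$ weakly, then $\Psi_c\to\Psi(\mu)$. Also, $\Psi$ is weakly continuous on these priors.*

*Proof.* With $S=T/c$, Lemma A.1 gives $\lambda_c(\theta_c-\theta_T)=\int\ell_c(a)Se^{-Sa}da=-\ln S+o(1)$ uniformly. This handles the second term. By (1), with $t_c=\lfloor ct\rfloor/c$, the first term is
$$\int_0^\infty\mathbb E\Big[\Big(\int_0^{Q_{t_c}}\ell_c(a)K_{\mu_c}(t_c,a)\,da\Big)^+\Big]dt.$$
The integrand is at most $\int|\ell_c|e^{-S_-a}da\le C$ and vanishes for $t>S_++1$. If $t>0$ is not an atom of $\mu$, then $K_{\mu_c}(t_c,a)\to K_\mu(t,a)$, and these kernels are at most one. Write $Q_{t_c}=Q_1/t_c$ and apply dominated convergence using Lemma A.1. The same argument, with $\ell,t$ in place of $\ell_c,t_c$, proves continuity. ∎

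### A.2 The Limit Problem

Let $G(r,b)=\int_0^b\ell(a)e^{-ra}da$. As a function of $b$, it decreases from zero until $b=a_0$, and then increases to $-(\ln r)/r$. Also, $G(0,b)=b(\ell(b)-1)$ vanishes at $b_0=ea_0=1.5262\ldots$ Since $\ell$ changes sign at $a_0$,
$$G(r+\eta,b)\le e^{-\eta a_0}G(r,b)\qquad(\eta\ge0).\tag{3}$$
Integration by parts gives
$$\int_b^\infty\ell(a)e^{-Sa}da=\frac{e^{-Sb}}S\{\ell(b)+\varepsilon(Sb)\},\qquad\varepsilon(s)=\int_0^\infty\frac{e^{-u}\,du}{s+u}\in\Big(\frac1{s+1},\frac1s\Big).\tag{4}$$

A *policy* is a measurable map $\phi:(0,\infty)^2\to[0,1]$. Put
$$J_S(\phi)=\int_0^S\mathbb E[\phi(t,Q_t)G(S-t,Q_t)]\,dt=\int_0^S\!\!\int_0^\infty\ell(a)e^{-Sa}\,\mathbb E[\phi(t,Q_t)\mid Q_t>a]\,da\,dt.$$
This is continuous in $S$, and $J_S(1)=-\ln S$. Call $J_S(\phi)-\ln^+(1/S)$ the *margin* of $\phi$ at $S$.

Then $\Psi(\mu)$ is the largest $\mu$-average margin. Every maximizing policy equals one almost everywhere on the set where $\int_{S>t}G(S-t,b)\,d\mu(S)>0$. If $S_1=\max\operatorname{supp}\mu$, then by (3) this set contains
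$$E_\mu=\{(t,b):t<S_1,\ G(S_1-t,b)>0\},$$
which has positive measure.

Let $V(S)=\max_\phi J_S(\phi)$. For $r\ge1$, we have $G(r,\cdot)\le0$. For $r<1$, it has a unique positive zero $b(r)$, and $b(r)\ge b_0$ by (3). Thus, for $S\ge1$,
$$V(S)=\int_0^1\!\!\int_{b(r)}^\infty\ell(a)e^{-Sa}\,da\,dr>0,\qquad V(S+\eta)\le e^{-\eta b_0}V(S).\tag{5}$$

Set $\beta=e^{3/2}a_0=2.5162\ldots$

**Lemma A.3.** *The policy $\phi=\mathbb 1\{b>\beta\}$ has positive margin at every $S\le1$. If $\Psi(\mu)\le0$, then $\min\operatorname{supp}\mu<1<\max\operatorname{supp}\mu$.*

*Proof.* Direct integration gives
$$J_S(\phi)-J_S(1)=-\int_0^\beta\ell(a)(\beta-a)k(a)\,da,\qquad k(a)=\int_0^S\!\!\int_0^te^{-(S-u)a-u\beta}du\,dt.$$
Since $\int_0^\beta\ell(a)(\beta-a)da=0$, we may replace $k(a)$ by $k(a)-k(a_0)$. As $k$ is strictly decreasing, the difference is positive. Hence $\Psi>0$ for priors on $(0,1]$. For priors on $[1,\infty)$, the second term of $\Psi$ vanishes, and the first is positive because $E_\mu$ has positive measure. ∎

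**Lemma A.4.** *For each $S_0\in(1/2,1)$, some policy has positive margin throughout $[S_0,2S_0]$.*

*Proof.* Take $\phi=\mathbb 1\{t>t_0,\ b>\beta\}$, where $\beta t_0=(2\beta S_0-3.4)^+$. For $S\in[S_0,2S_0]$, put $s=\beta S$ and $v=\beta(S-t_0)$. Then
$$0<v\le3.4,\qquad\min\{s,3.4-s\}\le v\le s.$$
We have $J_S=\int_{t_0}^S\int_0^\infty\ell(a)e^{-(S-t)a-t\max\{a,\beta\}}da\,dt$. Use (4) for $a>\beta$. For $a<\beta$, expand in powers of $\beta-a$ and use $\int_0^\beta\ell(a)(\beta-a)^{n-1}da=\beta^n(3/2-H_n)/n$, where $H_n$ is the harmonic number. This gives
$$J_S=e^{-s}v\Big\{F(v)+\frac{3/2+\varepsilon(s)}s\Big\},\qquad F(v)=\frac12-\sum_{n\ge3}\frac{(H_n-3/2)v^{n-1}}{n\cdot n!}.\tag{6}$$
The function $F$ is decreasing, and (6) is concave in $v$. Summing through $n=10$ gives $F(1.7)>0.4$ and $F(3.4)>-0.31$. Here the remainder is smaller than the last term, since all subsequent ratios are below $1/2$.

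Put $w(s)=3/(2s)+1/(s(s+1))$. By (4), the braces in (6) exceed $F(v)+w(s)$. If $S\ge1$, then $s<5.04$ and $w(s)>0.33$, so $J_S>0$.

If $S<1$, we need $J_S>\ln(\beta/s)$. By concavity, it suffices to check $v=s$ and, when $s>1.7$, also $v=3.4-s$. Lemma A.3 covers the first case. In the second,
$$J_S\ge p(s):=e^{-s}(3.4-s)(0.4+w(s)).$$
On $[1.7,\beta]$, $p$ is a product of positive decreasing convex functions, so it lies above its tangents. Their values, to three decimals, are as follows.

| | $s=1.7$ | $s=2$ | $s=\beta$ |
|---|---|---|---|
| Tangent of $p$ at $2$ | 0.407 | 0.249 | |
| Tangent of $p$ at $2.1$ | | 0.245 | 0.023 |
| $\ln(\beta/s)$ | 0.392 | 0.230 | 0 |

Since $\ln(\beta/s)$ is convex, it lies strictly below the first tangent on $[1.7,2]$ and below the second on $[2,\beta]$. ∎

**Lemma A.5.** *The prior $\mu=\frac19\delta_{0.8}+\frac89\delta_{2.4}$ satisfies $\Psi(\mu)<0$.*

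*Proof.* We bound $\frac98\Psi(\mu)$. By (4) and (5), times $t\ge0.8$ contribute at most
$$V(2.4)\le\int_{b_0}^\infty\ell(a)e^{-2.4a}da<0.0137.$$
For $t<0.8$, put $r=0.8-t$. The integrand is the expected positive part of $\frac18G(r,b)+G(r+1.6,b)$ at $b=Q_t$. If $b\le b_0$, both terms are nonpositive. If $b>b_0$, the second is at most $-(\ln1.6)/1.6<-2.3/8$.

The positive part is therefore at most $\frac18(G(r,b)-2.3)^+$. It vanishes for $r\ge0.4$, since $-(\ln0.4)/0.4<2.3$. For $r<0.4$, (3) gives $G(r,3)\le G(0,3)<2.3$, so
$$\mathbb E(G(r,Q_t)-2.3)^+\le\int_3^\infty\ell(a)e^{-0.8a}da<0.238.$$
Thus $\frac98\Psi(\mu)<0.0137+\frac18(0.4\cdot0.238-\ln1.25)<0$. ∎

### A.3 Proof of Theorem 2.1

Lemma A.5 and continuity of $\Psi$ give $R_*<3$. By Lemma A.3, priors of width at most three with $\Psi\le0$ are supported in $[1/3,3]$. Compactness and continuity show that the infimum defining $R_*$ is attained. Lemmas A.3 and A.4 then give $R_*>2$.

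Let $R>R_*$. Choose $\mu$ with $\Psi(\mu)\le0$ and support endpoints $S_0<1<S_1<RS_0$. Choose $\eta>0$ with $S_1+\eta\le RS_0$. Suppose, for contradiction, that $\Psi\ge0$ for every prior on $[S_0,S_1+\eta]$.

Policies form a convex weak-* compact subset of $L^\infty$. The average margin is affine and continuous in each of the policy and the prior. The minimax theorem (Sion, 1958) therefore gives a policy $\phi$ with nonnegative margin throughout $[S_0,S_1+\eta]$.

Since $\Psi(\mu)\le0$, this policy is optimal for $\mu$, and its margin vanishes on $\operatorname{supp}\mu$. Thus $\phi=1$ almost everywhere on $E_\mu$, and $J_{S_1}(\phi)=0$. Let $\phi'$ be the restriction of $\phi$ to $\{t<S_1\}\setminus E_\mu$. Then $J_{S_1}(\phi')=-V(S_1)$. By (3) and (5),
$$J_{S_1+\eta}(\phi)\le V(S_1+\eta)+J_{S_1+\eta}(\phi')\le(e^{-\eta b_0}-e^{-\eta a_0})V(S_1)<0,$$
a contradiction. ∎

## B PROOFS OF SECTION 3

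*Proof of Lemma 3.1.* For each kernel, successively select $n$ points of $\mathcal A$ of largest posterior variance, with regularizer one. These points do not depend on the responses. The inequality $\sum_{j\le n}\sigma_{j-1}^2(x_j)\le2\gamma(n)/\ln2$ (Srinivas et al., 2010, Lemmas 5.3–5.4) gives $\max_{\mathcal A}\sigma_n^2\le2\gamma(n)/(n\ln2)$.

For $f$, query each point once. For $\rho$, query each point twice and use $\frac{\sqrt\pi}2|y-y'|$. These responses are independent and unbiased. By Gaussian concentration, their errors are $2\overline\rho$-sub-Gaussian.

For a target of RKHS norm at most $B$, the posterior mean at $x$ has bias at most $B\sigma_n(x)$, and its weight vector has Euclidean norm at most $\sigma_n(x)$ (Vakili et al., 2021a, Proposition 1). A sub-Gaussian tail bound and a union bound prove the claim. Finally, round the estimates to a grid of mesh $1/N$, so that later selections are measurable, and clip $\hat\rho$ to $[\underline\rho,\overline\rho]$. ∎

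*Proof of Lemma 3.2.* For large $N_1$, there is $\kappa'>0$ such that $\Psi_c\ge\kappa'$ for all real $c\in[N_1,N_2]$ and all laws of $T$ on $\{N_1,\dots,N_2\}$. Otherwise, Lemma A.2 along a subsequence would give a prior of width at most $R'$ with $\Psi\le0$.

Every line touches $\tilde h$ in $[\theta_{N_1},\theta_{N_2}]$, so all kinks of $\tilde h$ lie there. Hence $\tilde h(z)$ is an affine function plus $\sum_jd_j(\theta_{c_j}-z)^+$, where $c_j\in[N_1,N_2]$, $d_j\ge0$ and $\sum_jd_j=D$.

Given a law of $T$, choose a steepest line attaining $\tilde h$ at $\hat z(t,m)$. At unreachable times, choose any fixed line. This is a record rule, and by (2) its value is $\mathbb E\tilde h(\hat Z)$. Since $\mathbb E\hat Z=\mathbb E\theta_T$,
$$\mathbb E\tilde h(\hat Z)-\mathbb E\tilde h(\theta_T)=\sum_jd_j\frac{\Psi_{c_j}}{\lambda_{c_j}}\ge\frac{2\kappa D}{\sqrt{\ln N_1}},\qquad\kappa=\kappa'/4.$$

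Consider each rule's vector of gains, indexed by $T$. Suppose that the convex hull of these vectors misses the orthant where all coordinates are at least $\kappa D/\sqrt{\ln N_1}$. A separating hyperplane then gives a law of $T$ contradicting the last display. ∎

### B.1 Proof of Theorem 3.1

Fix $T$. Let $x^\circ$ maximize $L_x(\theta_T)$ on $\mathcal X_N$, and put $r_t=L_{x^\circ}(Z_t)-y_t$. Since $\max_ty_t\ge y_\tau$,
$$\Delta(T)\le\mathbb Er_\tau+2\Lambda/N.$$
Let $\mathcal E$ be the event that all executed calls to Est succeed, and let $\mathcal G=\mathcal E\cap\{\max_{t\le T}|Z_t|\le\Lambda\}$. Then $\mathbb P(\mathcal G^c)=O(N^{-2})$. By Cauchy–Schwarz, a variable bounded by $C(\Lambda+\max_t|Z_t|)$ contributes $O(\Lambda/N)$ on $\mathcal G^c$.

**Surviving inputs.** Write $\|L\|=\max_{|z|\le\Lambda}|L(z)|$, and note that $I\subset[0,\Lambda]$. On $\mathcal E$, phase $i$ has $\|\hat L_x-L_x\|\le e_i$. Since $\theta_T\in I$, the point $x^\circ$ is never eliminated.

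On $I$, each raised line lies below $\hat h$ and touches it. Any two therefore meet in $I$. For $x,x'\in\mathcal A_i$, this gives
$$\|\tilde L_x-L_x\|\le3e_i,\qquad\|\tilde L_x-\tilde L_{x'}\|\le2\Lambda|\hat\rho(x)-\hat\rho(x')|.\tag{7}$$
If phase $i$ does not trigger tracking, it follows that
$$\|L_x-L_{x^\circ}\|\le3\Lambda^7e_i\qquad(x\in\mathcal A_i).\tag{8}$$
For large $N$, (8) also holds at $i=0$.

**Exploration.** Let $n$ be the stopping time at which exploration ends. Let $\tau'$ maximize $Z_t$ over $n<t\le T$. If $\tau>n$, then $\tau=\tau'$. If $\tau$ lies in phase $i$, then $x_\tau,x_{\tau'}\in\mathcal A_{i-1}$, and (8) applies with $i-1$.

Phase $i$, if executed, occupies a deterministic set of $3\cdot2^i$ steps. Since $\tau$ is uniform,
$$\mathbb E[(r_\tau-r_{\tau'})\mathbb 1_{\mathcal G}]\le\sum_{i\le\bar i}\frac{3\cdot2^i}T\,6\Lambda^7e_{i-1}\le C\Lambda^7e_{\bar i}.$$
If the algorithm commits, (8) also gives $r_{\tau'}\le3\Lambda^7e_{\bar i}$ on $\mathcal G$.

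**Tracking.** Condition on an exploration history in $\mathcal E$ that triggers tracking at phase $i$. The remaining noises are independent standard normals, and $T-n\in[N_1,N_2]$. Put
$$t'=\tau'-n,\qquad M'=\max_{n<j<\tau'}Z_j,\qquad X=(\tilde L_{x^\circ}-\tilde L_{\pi(t',M')})(Z_{\tau'}).$$
Lemma 3.2 gives $\mathbb EX\le-\kappa D/\Lambda$.

On $\mathcal G$, each standardized reward differs from its noise by at most $\delta=e_i/\underline\rho$. Define $\omega(t,m)=\hat\rho(\pi(t,m+\delta))-\hat\rho(\pi(t,m-\delta))$, which is zero at $m=-\infty$. Monotonicity of $\pi$ and (7) give
$$r_{\tau'}\le X+6e_i+2\Lambda\omega(t',M')\quad\text{on }\mathcal G,\qquad\int\omega(t,m)\,dm\le2\delta D.$$
For $t\ge2$ and $m\le\Lambda$, the joint density of $(t',M')$ is at most
$$(t-1)\Phi(m)^{t-2}\Phi'(m)(1-\Phi(m))\le2(\Lambda+1)/t.$$
Here we used $\Phi'(m)\le(\Lambda+1)(1-\Phi(m))$ and $\binom t2\Phi^{t-2}(1-\Phi)^2\le1$. Summing over $t$, and using $e_i<\Lambda^{-6}D$ and $D\le\overline\rho$, yields
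$$6e_i+2\Lambda\,\mathbb E[\omega(t',M')\mathbb 1_{\mathcal G}]\le6e_i+C\Lambda^4e_iD\le C\Lambda^{-2}D<\kappa D/\Lambda$$
for large $N$. After averaging over histories, the tracking case thus contributes at most $O(\Lambda/N)$ to $\mathbb E[r_{\tau'}\mathbb 1_{\mathcal G}]$.

Altogether, $\Delta(T)\le C\Lambda^7e_{\bar i}$. Since $2^{\bar i}=\Theta(N)$, the theorem follows. ∎

## C PROOFS OF SECTION 4

Both lower bounds use $T=\lfloor cS\rfloor$, where $S$ has a fixed prior and $c\to\infty$. Let $Z'$ be the second largest of $Z_1,\dots,Z_T$. The two smallest $A_j$ can be represented as
$$c\xi_1/T\quad\text{and}\quad c\xi_1/T+c\xi_2/(T-1),$$
with independent standard exponentials $\xi_1,\xi_2$. Under this coupling, Lemma A.1 gives, almost surely,
$$\ell_c(A_\tau)\to\ell(\xi_1/S),\qquad\lambda_c(Z_\tau-Z')\to\ln(1+\xi_2/\xi_1)>0.\tag{9}$$
Moreover, $|\ell_c(A_\tau)|\le C(\xi_1+|\ln\xi_1|)$.

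The event $Z'<\theta_c/2$ has probability at most $\mathbb E[T\Phi(\theta_c/2)^{T-1}]$, which decays faster than any power of $c$. By Cauchy–Schwarz, its contributions below are negligible. All error terms are uniform over learners.

### C.1 Proof of Theorem 4.1

**Lower bound.** We may assume $R<\infty$. By Theorem 2.1, choose $\mu$ on an interval $[S_0,RS_0]$ with $\Psi(\mu)<0$. Set $c=N/S_0$ and $u=\theta_c$, so that $T\in[N,RN]$.

Take $\rho_0,g$ from (A2), scaling $g$ so that $\|g\|_{\mathcal H(k_f)}\le B_f$. For large $N$, the pair $f=g$, $\rho=\rho_0-g/u$ belongs to $\mathcal C$, and
$$L_x(z)=\rho_0(x)z+g(x)(1-z/u).$$
Let $\rho_+=\max\rho_0$. Let $g_-<g_+$ be the extreme values of $g$ on $\operatorname{argmax}\rho_0$, and put $d_g=g_+-g_-$. Then
$$h(z)\ge\rho_+z+g_-(1-z/u)+d_g(1-z/u)^+.\tag{10}$$

Let $\bar g$ be $g$ clipped to $[g_-,g_+]$, and fix $\eta>0$. Compactness gives $|g-\bar g|\le\eta+C_\eta(\rho_+-\rho_0)$. For $z\ge u/2$, we have $|1-z/u|\le z/u$. So, once $u\ge C_\eta$,
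$$L_x(z)\le U_x(z):=\rho_+z+\bar g(x)(1-z/u)+\eta|1-z/u|\qquad(z\ge u/2).$$
For large $N$, every $U_x$ has slope at least $\rho_+/2$. If $Z'\ge u/2$, then $y_t\le U_{x_t}(Z')$ for $t\ne\tau$. Therefore
$$\max_ty_t\le U_{x_\tau}(Z_\tau)+W,\qquad W=\Big(d_g|1-Z_\tau/u|-\frac{\rho_+}2(Z_\tau-Z')\Big)^+.\tag{11}$$
By (9), $u\lambda_cW\to0$ almost surely. It is bounded by $d_g|\ell_c(A_\tau)|$, so its mean also tends to zero.

The sequence $v_t=(\bar g(x_t)-g_-)/d_g\in[0,1]$ is predictable. By (2), $\mathbb E[v_\tau(u-Z_\tau)]\le\mathbb E(u-\hat Z)^+$. Combining this with (10) and (11) gives
$$u\lambda_c\,\mathbb E\Delta(T)\ge-d_g\Psi_c-C\eta-o(1).$$
Now $\Psi_c\to\Psi(\mu)<0$ and $u\lambda_c\sim2\ln N$. Taking $\eta$ small proves the bound. The instance was fixed before the learner, so revealing it does not help.

**Upper bound.** Fix $T$. By Jensen's inequality, $\Delta(T)\le\mathbb E[h(Z_\tau)-y_\tau]$. Let $j$ be the block containing $\tau$, and put $v=\theta_{2^j}$. Let $\mathcal B$ be the event that:

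- $\tau\ge\sqrt T$ and $\tau$ is not an exploration step;
- Est succeeded in block $j$;
- $\theta_T/2\le Z_\tau\le3\sqrt{\ln T}$.

Exploration occupies a fraction $O((\ln T)^{-4})$ of the steps. All other exceptions have polynomially small probability. Since $h(Z_\tau)-y_\tau\le C(1+|Z_\tau|)$, the event $\mathcal B^c$ contributes $O((\ln T)^{-7/2})$.

On $\mathcal B$, Lemma 3.1 and (A1) show that $\psi=h-L_{x_\tau}$ satisfies $\psi(v)\le T^{-\epsilon'}$ for some fixed $\epsilon'>0$. Lemma A.1 and $\mathbb E\ln^2(T/\tau)\le2$ give
$$\mathbb E[(Z_\tau-v)^2\mathbb 1_{\mathcal B}]\le C/\ln T.\tag{12}$$
The identity $L_x(z)=(z/v)L_x(v)+(1-z/v)f(x)$ implies
$$\psi(z)\le(z/v)\psi(v)+2B_f|z-v|/v\qquad(z\ge0).$$
For large $T$, we have $v\ge0.6\,\theta_T$ on $\mathcal B$. Hence (12) gives $\Delta(T)=O(1/\ln T)$. ∎

### C.2 Proof of Theorem 4.2

For large $z$, every maximizer of $\rho+f/z$ is near $x_0$. The implicit function theorem gives a unique differentiable maximizer $x(z)$. At this point,
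$$h'(z)=\rho,\qquad\nabla\rho=-\nabla f/z,\qquad x'(z)=(-\nabla^2f-z\nabla^2\rho)^{-1}\nabla\rho.$$
Consequently,
$$h''(z)\sim\kappa_0z^{-3},\qquad\kappa_0=\nabla f(x_0)^\top(-\nabla^2\rho(x_0))^{-1}\nabla f(x_0)>0.\tag{13}$$

**Upper bound.** Use the notation of the preceding upper bound. We have $\psi\ge0$, and $\psi''\le C\lambda_T^{-3}$ on $[\theta_T/2,\infty)$. Taylor's formula at $v\pm T^{-\epsilon'/2}$ gives $|\psi'(v)|\le CT^{-\epsilon'/2}$ on $\mathcal B$. A second expansion and (12) give $\mathbb E[\psi(Z_\tau)\mathbb 1_{\mathcal B}]=O(\lambda_T^{-5})$, as required.

**Lower bound.** Take $c=N$, and let $\mu$ make $\ln S$ uniform on $[0,\ln R_0]$. Put $\zeta=\ell_N(A_\tau)$ and $\epsilon_N=\kappa_0\lambda_N^{-5}/2$. Taylor's formula at $\theta_T$, together with (9), (13) and dominated convergence, gives
$$\mathbb E[h(Z_\tau)-h(\theta_T)]/\epsilon_N\to\operatorname{Var}(\ln\xi_1)=\pi^2/6.\tag{14}$$

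Fix $b>0$. Let $\zeta_t$ minimize $s\mapsto(h-L_{x_t})(\theta_N-s/\lambda_N)$ on $[-b,b]$. This sequence is predictable. The function being minimized is nonnegative and has second derivative $(2+o(1))\epsilon_N$. On $[-b,b]$, it is therefore at least $(1-o(1))\epsilon_N(s-\zeta_t)^2$. Also,
$$h(Z_\tau)-\max_ty_t\ge\min\{(h-L_{x_\tau})(Z_\tau),\ \underline\rho(Z_\tau-Z')\}.$$
By (9), $(Z_\tau-Z')/\epsilon_N\to\infty$. Hence
$$\mathbb E[h(Z_\tau)-\max_ty_t]/\epsilon_N\ge\mathbb E(\zeta-\zeta_\tau)^2-4\mathbb E[\zeta^2;|\zeta|>b]-o(1).$$

Apply (1) to the first term and minimize over the prediction inside the expectation. The inner moments converge as in Lemma A.2. By Fatou's lemma, followed by $b\to\infty$, the limit inferior of the left side is at least
$$\int_1^{R_0}\mathbb E\min_v\int_0^{Q_t}(\ell(a)-v)^2K_\mu(t,a)\,da\,dt=\frac1{\ln R_0}\int_1^{R_0}\Gamma(R_0/t)\,\frac{dt}t,\tag{15}$$
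where rescaling $a$ and $S$ by $t$ gives
$$\Gamma(r)=\mathbb E\min_v\int_0^{Q_1}(\ln a-v)^2\int_0^{r-1}\frac{e^{-ua}}{1+u}\,du\,da.$$
Since $\Gamma(r)\uparrow\Gamma(\infty)$, (15) tends to $\Gamma(\infty)$ as $R_0\to\infty$. In view of (14), it remains to prove $\Gamma(\infty)>\pi^2/6$.

Let $U$ be an independent uniform variable on $(0,1)$, and set $\alpha=U\xi_1$ and $\Sigma=\alpha+\xi_2$. Their joint density is $e^{-s}\varepsilon(a)\mathbb 1\{a<s\}$. Thus
$$\Gamma(\infty)=\mathbb E\operatorname{Var}(\ln\alpha\mid\Sigma)=1+\pi^2/6-\operatorname{Var}\big(\mathbb E[\ln\alpha\mid\Sigma]\big).$$
Given $\Sigma$, the density of $y=\ln\alpha$ on $y<\ln\Sigma$ is proportional to
$$e^y\varepsilon(e^y)=\int_{\mathbb R}\frac{e^{v-e^v}}{1+e^{v-y}}\,dv.$$
This is a convolution of log-concave functions, so it is log-concave. Hence $\ln\Sigma-\ln\alpha$ increases with $\Sigma$ in the likelihood ratio order, as does $\ln\alpha$. It follows that $\mathbb E[\ln\alpha\mid\Sigma]$ is a 1-Lipschitz function of $\ln\Sigma$, and its variance is at most $\operatorname{Var}(\ln\Sigma)$.

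Finally, $\Sigma=(\xi_1+\xi_2)(1-W')$, where $W'$ is a product of two independent uniforms and is independent of $\xi_1+\xi_2$. Therefore
$$\operatorname{Var}(\ln\Sigma)\le\frac{\pi^2}6-1+\mathbb E\ln^2(1-W')=\frac{\pi^2}6-1+\sum_{n\ge1}\frac2{n(n+1)^3}<0.96.$$
So $\Gamma(\infty)>\pi^2/6+0.04$, which completes the proof. ∎
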